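# A Short Proof That All-Instances Restricted Chase Termination Is Decidable for Multi-Head Linear Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerlach, Larroque, Marcinkowski and Ostropolski-Nalewaja proved that one can decide, for a finite set of linear existential rules with multi-atom heads, whether all fair restricted chase derivations over all finite instances are finite. Their proof rearranges the oblivious chase and then appeals to Monadic Second Order Logic on infinite trees. We give a short, self-contained proof, for heads of any size, which reduces the problem to finding a closed walk in a finite graph. Its only outside ingredient is Kőnig's lemma. The construction also yields an EXPSPACE upper bound.

## 1 Introduction

The *chase* repairs a database that violates a set of existential rules by adding the atoms that the rules ask for. The *restricted* chase applies a rule only where it is actually violated, so its outcome depends on the order of applications. An order is *fair* if no violation is left unrepaired forever.

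### 1.1 The Termination Problem

We ask whether every fair order terminates on every finite database. This is undecidable in general (Gogacz and Marcinkowski 2014). For rules with a single head atom, it is decidable in the linear case (Leclère et al. 2019) and in the guarded and sticky cases (Gogacz, Marcinkowski, and Pieris 2020). The multi-head linear case was settled by Gerlach, Larroque, Marcinkowski, and Ostropolski-Nalewaja (2025), cited below as GLMO. Theirs is the only earlier proof we know of.

### 1.2 Why Does Fairness Get in the Way?

For single-head rules, the existence of an infinite restricted derivation implies the existence of a fair one (Gogacz, Marcinkowski, and Pieris 2020). Two head atoms are enough to break this.

**Example 1** (GLMO, Example 2). Take the rules

$$R(x,u,u)\to\exists y\; R(x,y,u)\wedge R(y,u,u),\qquad R(x,u,u)\to R(u,u,u).$$

Starting from $R(a,b,b)$, the first rule can be applied forever. But a fair derivation must at some point add $R(b,b,b)$, and then nothing is violated any more.

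A decision procedure must therefore find an infinite sequence of applications which survives all the repairs that fairness demands.

### 1.3 Our Contribution

We reprove the theorem of GLMO by making these repairs part of a transition system. The system follows one path of the chase. From time to time it prepares a batch containing *all* currently possible rule applications, and commits the batch it prepared the previous time. Fairness then only says that this happens infinitely often. The system has a finite quotient, because the only relevant information about an instance is which small conjunctive queries it satisfies.

The proof in GLMO has three parts:

1. It embeds a fair derivation in an oblivious one, using border triggers, ranks and an iterated relocation map.
2. It extracts a path.
3. It characterizes the good paths by the finiteness of certain "fragile" sets, and expresses this in Monadic Second Order Logic.

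Here the first part shrinks to extending a homomorphism into a model, and the third is replaced by a graph search. We need no addresses, no fragile sets, no encoding of nulls in a tree, and no decidability theorem for a logic.

**Where the ideas come from.** The idea of a restricted path surrounded by oblivious applications is due to GLMO (Section 7). So are the ideas of postponing an application until its counterpart in the fair derivation is present (Section 6.5) and of recovering a fair derivation by discarding blocked applications (Appendix A). Leclère et al. (2019) already start from single atoms. Gogacz, Marcinkowski, and Pieris (2020) recognize path-like derivations of sticky rules with Büchi automata.

Observation 2 is the usual argument for universality of the chase (Fagin et al. 2005). Lemma 9(iii) is a form of the fact that rewriting with linear rules never enlarges a query (see Gottlob, Orsi, and Pieris 2014). Handling obligations in batches is in the spirit of the breakpoint construction of Miyano and Hayashi (1984). What we add is the system of Definition 4 and its finite quotient.

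**Organization.** Sections 2 and 3 fix the notation. Section 4 states the theorem, and Sections 5 and 6 prove it.

## 2 Preliminaries

*Terms* are constants, nulls and variables. An *instance* is a set of atoms without variables. A *linear rule* $\rho$ is a formula

$$\forall \bar x\bar y.\ \Phi(\bar x,\bar y)\to\exists\bar z.\ \Psi(\bar y,\bar z),$$

where $body(\rho)=\Phi$ has at most one atom and contains all the variables $\bar x\bar y$, and $head(\rho)=\Psi$ is any nonempty finite conjunction of atoms. We treat conjunctions as sets.

Fix a finite set $\mathcal T$ of linear rules. Let $k$ be the largest number of atoms in a head, and let $C$ be the (possibly empty) set of constants that occur in $\mathcal T$.

A *homomorphism* $h:A\to B$ between sets of atoms is a map, defined on $C$ and on the terms of $A$, which is the identity on $C$ and satisfies $h(A)\subseteq B$. It *fixes* an atom $\alpha$ if $h(t)=t$ for every term $t$ of $\alpha$ on which $h$ is defined. An *isomorphic copy* is an image under an injective renaming of terms which is the identity on $C$.

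## 3 Triggers and Chase Derivations

A *trigger on* an instance $A$ is a pair $\pi=(\rho,g)$, where $\rho\in\mathcal T$ and $g:body(\rho)\to A$ is a homomorphism. Its *body* is $g(body(\rho))$. It is *blocked in* $A$ if $g$ extends to a homomorphism $body(\rho)\cup head(\rho)\to A$. There are finitely many triggers on a finite instance.

An *output* of $\pi$ is a set $H$ obtained from $head(\rho)$ by applying $g$ and replacing the existential variables with distinct nulls, the *new* nulls of $H$. The output is *fresh for* $A$ if its new nulls do not occur in $A$. We will often use that

$$\text{each term of } H \text{ is a new null, a term of the body of } \pi, \text{ or an element of } C. \tag{$*$}$$

A *restricted derivation over* $I_0$ is a sequence $I_0,I_1,\dots$ with $I_{n+1}=I_n\cup H_n$. Here $H_n$ is an output, fresh for $I_n$, of a trigger $\pi_n$ on $I_n$ which is not blocked in $I_n$. The derivation is *fair* if every trigger on its *result* $M=\bigcup_n I_n$ is blocked in $M$.

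(GLMO phrase these standard notions in terms of addresses of atoms. Blocking depends only on the atoms, so the two formulations agree: replace each address by its atom, or give each atom an address under which it was first produced.)

For a finite instance $A$, let $A^+$ be $A$ together with one output of *every* trigger on $A$, blocked or not. These outputs are chosen fresh for $A$, with pairwise disjoint sets of new nulls. Every trigger on $A$ is blocked in $A^+$.

**Observation 2.** *Let $A$ be finite and let $h:A\to B$ be a homomorphism. For a trigger $\pi=(\rho,g)$ on $A$, let $h(\pi)$ be the trigger $(\rho,h\circ g)$ on $B$.*

*(a) If $\pi$ is blocked in $A$, then $h(\pi)$ is blocked in $B$.*

*(b) If $B\subseteq B'$ and every trigger on $B$ is blocked in $B'$, then $h$ extends to a homomorphism $A^+\to B'$.*

*Proof.* For (a), compose the blocking homomorphism with $h$. For (b), consider each trigger $\pi$ on $A$. As $h(\pi)$ is blocked in $B'$, its existential variables have witnesses in $B'$. Send the new nulls of the output of $\pi$ to these witnesses. No conflict arises, since each new null belongs to one output and does not occur in $A$. ∎

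## 4 Stating the Main Theorem

**Theorem 3** (Main Theorem; GLMO, Theorem 15). *Given a finite set $\mathcal T$ of linear rules, with heads of any size, it is decidable whether all its fair restricted derivations over all finite instances are finite.*

### 4.1 Overview of the Proof

There are two main lemmas. The first (Section 5) says that an infinite fair restricted derivation exists exactly when a certain transition system has a *live run*. The second (Section 6) says that the existence of a live run is decidable. Together they give Theorem 3.

## 5 Live Runs

**Definition 4.** A *state* is a triple $(\alpha,J,K)$, where $J$ and $K$ are finite instances over the predicates of $\mathcal T$ and $\alpha\in J\subseteq K$. States of the form $(\alpha,\{\alpha\},\{\alpha\})$ are *initial*. There are two kinds of *moves* from $(\alpha,J,K)$:

- **Step.** Choose a trigger with body $\{\alpha\}$ that is not blocked in $J$, an output $H$ of it that is fresh for $K$, and an atom $\beta\in H$. Go to $(\beta,\ J\cup H,\ K\cup H)$.
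- **Flush.** Go to $(\alpha,\ K,\ K^+)$.

A *run* is a sequence of moves from an initial state. It is *live* if it has infinitely many steps and infinitely many flushes.

Think of $\alpha$ as the end of the path, of $J$ as the current instance, and of $K\setminus J$ as the batch that is prepared but cannot block anything yet. In Example 1, starting from $R(a,b,b)$, the second flush puts $R(b,b,b)$ into $J$ if it is not there already. No step is possible afterwards.

**Lemma 5** (First Main Lemma). *The following are equivalent:*

1. *There is an infinite fair restricted derivation over some finite instance.*
2. *There is a live run.*

### 5.1 From a Fair Derivation to a Live Run

Let $I_0,I_1,\dots$ be an infinite fair restricted derivation with $I_0$ finite, with triggers $\pi_n$, outputs $H_n$ and result $M$. After renaming nulls, we may assume that infinitely many nulls do not occur in $M$.

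**The path.** The triggers $\pi_n$ are pairwise distinct, since $\pi_n$ is blocked from $I_{n+1}$ on. Call $n$ a *child* of $m$ if $\pi_n$ has a body atom and this atom lies in $I_{m+1}\setminus I_m$. Then $m<n$, and $n$ has at most one parent.

Indices without a parent belong to triggers on $I_0$, and children of $m$ belong to triggers on $I_{m+1}$. So we have an infinite, finitely branching forest with finitely many roots. Kőnig's lemma gives an infinite branch $n_0<n_1<\cdots$. After dropping its first element, each $\pi_{n_i}$ has a body $\{\alpha_i\}$, and $\alpha_{i+1}\in H_{n_i}$.

**The run.** We build a run from $(\alpha_0,\{\alpha_0\},\{\alpha_0\})$ in stages. Flushes will always take their new nulls from outside $M$. Stage $i$ begins with a state $(\alpha_i,J,K)$ and a homomorphism $h:K\to M$ such that

$$h \text{ fixes } \alpha_i\quad\text{and}\quad h(J)\subseteq I_{n_i}. \tag{$\dagger$}$$

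At stage $0$, $h$ is the identity.

First we make the step given by $\pi_{n_i}$, $H_{n_i}$ and $\alpha_{i+1}$. This step is legal:

- The trigger is not blocked in $J$. Otherwise, by $(\dagger)$ and Observation 2(a), $h(\pi_{n_i})=\pi_{n_i}$ would be blocked in $I_{n_i}$.
- The output is fresh for $K$. Indeed, a null of $K$ either was created by a flush and lies outside $M$, or comes from $\alpha_0$ or an earlier step and occurs in $I_{n_i}$.

Extend $h$ by the identity on the new nulls of $H_{n_i}$. By $(*)$, it now fixes every atom of $H_{n_i}$. Since $I_{n_i}\cup H_{n_i}\subseteq I_{n_{i+1}}$, the new state satisfies $(\dagger)$ for $i+1$.

Then, **if $h(K\cup H_{n_i})\subseteq I_{n_{i+1}}$, we flush.** This condition is exactly what is needed to preserve $(\dagger)$. By fairness, every trigger on $M$ is blocked in $M$. So Observation 2(b) extends $h$ to a homomorphism $(K\cup H_{n_i})^+\to M$. This ends stage $i$.

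**The run is live.** Every stage makes a step. Suppose that there is no flush from stage $i$ on, and let $K$ and $h$ be as at the beginning of that stage. The set $h(K)$ is finite, so it is contained in $I_{n_{j+1}}$ for some $j\ge i$. After the step of stage $j$, the third component of the state is $K\cup H_{n_i}\cup H_{n_{i+1}}\cup\dots\cup H_{n_j}$. The extended $h$ maps this set into $I_{n_{j+1}}$. So stage $j$ flushes, a contradiction. ∎

### 5.2 From a Live Run to a Fair Derivation

Take a live run from $(\alpha_0,\{\alpha_0\},\{\alpha_0\})$. In each of its states $(\alpha,J,K)$, the set $K$ is the union of $J$ and the outputs created by the latest flush, if there was one. Call these outputs, and their triggers, *pending*.

The new nulls of a pending output occur neither in another pending output nor in $J$. This holds right after a flush. It stays true because, by $(*)$, a step brings into $J$ only elements of $C$ and nulls that do not occur in $K$.

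We follow the run and build a restricted derivation over $\{\alpha_0\}$. When the run is in state $(\alpha,J,K)$, the current instance $R$ of the derivation will satisfy $\alpha\in R\subseteq J$.

- **At a step**, apply the same trigger with the same output. Its body is in $R$. Since $R\subseteq J\subseteq K$, it is not blocked in $R$ and its output is fresh for $R$.
- **At a flush**, examine one by one the triggers that were pending just before it. If the examined trigger has its body in the current $R$ and is not blocked there, apply it with its pending output. This output is fresh for $R$, by the remark on new nulls above. Otherwise skip the trigger. In the end $R\subseteq K$, and $K$ is the new second component.

Both cases preserve the invariant. The derivation is infinite, because the run has infinitely many steps.

To see that it is fair, let $\pi$ be a trigger on its result. From some moment on, the body of $\pi$ is contained in $R$, and hence in $K$. The next flush makes $\pi$ pending, and the one after that examines it. At that point $\pi$ is either already blocked or gets applied. In both cases it is blocked in the result. ∎

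## 6 Employing a Finite Graph

**Lemma 6** (Second Main Lemma). *Given $\mathcal T$, it is decidable whether there is a live run.*

Blocking a trigger takes at most $k$ atoms. This suggests comparing instances $k$ atoms at a time.

**Definition 7.** Let $A$ and $B$ be finite instances containing $\alpha$. We write $A\preceq_\alpha B$ if every $S\subseteq A$ with $|S|\le k$ has a homomorphism to $B$ that fixes $\alpha$. We write $A\equiv_\alpha B$ if also $B\preceq_\alpha A$.

For states, we write $(\alpha,J,K)\sim s'$ if $s'$ has an isomorphic copy $(\alpha,J',K')$ with $J\equiv_\alpha J'$ and $K\equiv_\alpha K'$.

**Observation 8.** *The relation $\sim$ is a decidable equivalence with finitely many classes.*

*Proof.* Homomorphisms compose and do not increase the number of atoms. So $\preceq_\alpha$ is a preorder and $\sim$ is an equivalence. To decide it, rename $s'$ so that its first component is $\alpha$, if possible, and try all maps. The names of terms outside $\alpha$ and $C$ do not matter.

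Let $r$ be the maximal arity. Call a *pattern* any set of at most $k$ atoms built from the predicates of $\mathcal T$, the terms of $\alpha$, the elements of $C$, and $kr$ fixed variables. A pattern *holds* in $A$ if it has a homomorphism to $A$ that fixes $\alpha$.

Any subset of $A$ with at most $k$ atoms becomes a pattern that holds in $A$, once its terms outside $\alpha$ and $C$ are renamed to distinct variables. Hence $A\equiv_\alpha B$ whenever the same patterns hold in $A$ and in $B$. So the class of $(\alpha,J,K)$ is determined by $\alpha$ and two sets of patterns. Up to isomorphism, there are finitely many choices of these. ∎

### 6.1 Equivalent States Have the Same Moves

**Lemma 9.** *Let $A\preceq_\alpha B$.*

*(i) If a trigger with body $\{\alpha\}$ is blocked in $A$, then it is blocked in $B$.*

*(ii) If $H$ is an output of a trigger with body $\{\alpha\}$, fresh for $A$, and $\beta\in H$, then $A\cup H\preceq_\beta B\cup H$.*

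*(iii) $A^+\preceq_\alpha B^+$.*

*Proof.* (i) The trigger is already blocked in $S\cup\{\alpha\}$ for some $S\subseteq A$ with $|S|\le k$. Take a homomorphism $S\to B$ that fixes $\alpha$, extend it by the identity on the terms of $\alpha$, and use Observation 2(a).

(ii) Let $S\subseteq A\cup H$ with $|S|\le k$, and take a homomorphism $h:S\cap A\to B$ that fixes $\alpha$. By $(*)$, every term common to $A$ and $H$ occurs in $\alpha$ or lies in $C$. So $h$ can be extended by the identity on all terms of $H$. The extension maps $S$ into $B\cup H$ and fixes $\beta$.

(iii) Let $S\subseteq A^+$ with $|S|\le k$. Form $S_0\subseteq A$ from $S$ by replacing each atom outside $A$ with the body of a trigger whose output contains it. **Since the rules are linear, $|S_0|\le k$.** So there is a homomorphism $h:S_0\to B$ that fixes $\alpha$.

Build $S_0^+$ with the same outputs as were used for $A^+$, so that $S\subseteq S_0^+$. By Observation 2(b), $h$ extends to a homomorphism $S_0^+\to B^+$. The extension still fixes $\alpha$, because no new null occurs in $\alpha$. ∎

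**Corollary 10.** *If $s\sim s'$ and a move leads from $s$ to $t$, then a move of the same kind leads from $s'$ to some $t'\sim t$.*

*Proof.* Moves respect isomorphism. So let $s=(\alpha,J,K)$ and $s'=(\alpha,J',K')$, with $J\equiv_\alpha J'$ and $K\equiv_\alpha K'$. For a flush, use Lemma 9(iii) in both directions.

For a step with output $H$, first rename the terms of $s'$ outside $\alpha$ and $C$ so that $H$ is also fresh for $K'$. By Lemma 9(i) the trigger is not blocked in $J'$, so the same step is legal from $s'$. By Lemma 9(ii) the resulting states are equivalent. ∎

### 6.2 Proof of Lemma 6

Let $G$ be the graph whose vertices are the $\sim$-classes of states reachable from initial states. For each move from such a state $s$ to a state $t$, it has an edge from the class of $s$ to the class of $t$, labeled with the kind of the move.

The graph $G$ is finite by Observation 8, and it can be computed. Up to isomorphism, there are finitely many initial states, and each state has finitely many successors. By Corollary 10, any one member of a class reveals all the edges leaving that class. So we start with the initial states and expand one representative of each class, until no new class appears.

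Finally, **there is a live run if and only if some closed walk in $G$ contains both a step edge and a flush edge.** A live run traces a walk in $G$ that uses some step edge and some flush edge infinitely often, so a segment of it is such a closed walk. Conversely, walk from an initial class to the closed walk and repeat the latter forever. By Corollary 10, this infinite walk lifts, move by move, to a run with the same kinds of moves. That run is live.

This proves Lemma 6, and with it Theorem 3. ∎

### 6.3 The Cost of the Search

**Corollary 11.** *The problem of Theorem 3 is in EXPSPACE.*

*Proof.* If $\mathcal T$ has $p$ predicates, there are at most $N=(p\,(r+|C|+kr)^r+1)^k$ patterns for a given $\alpha$. This is exponential in the size of $\mathcal T$.

A state $(\alpha,J,K)$ can be shrunk as follows. Let $J'$ consist of $\alpha$ and one image of each pattern that holds in $J$. Let $K'$ consist of $J'$ and one image of each pattern that holds in $K$. The same patterns hold as before, so $(\alpha,J',K')\sim(\alpha,J,K)$, and $|K'|\le 2kN+1$.

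Now guess an initial state and a sequence of moves, shrinking after each move. Store one state along the way, and accept on reaching an equivalent state after further moves of both kinds. This detects non-termination in nondeterministic exponential space. By Savitch's theorem (1970), that class equals EXPSPACE, which is closed under complement. ∎

## 7 Conclusions and Future Work

For linear rules, fairness can be enforced by a single kind of move, and this move respects a finite equivalence on states.

GLMO conjecture that termination is also decidable for multi-head guarded rules. Our proof does not settle this, because it relies on linearity in two places. In Section 5.1, each trigger on the path needs only an atom produced by its predecessor. In Lemma 9(iii), any $k$ atoms have at most $k$ premises. A guarded trigger may need side atoms produced far from the path, and a state would have to account for those as well.
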